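\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\Nat}{\mathbb N}
\newcommand{\Int}{\mathbb Z}
\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\can}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\all}{\mathit{all}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Population Spectra of Concurrent Game Structures with Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a concurrent game structure with roles, each state has
  polynomially many transitions once the numbers of roles and actions
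  are fixed. We ask for which numbers of agents an \acro{atl} formula
  has a model of this kind, when coalitions are written as ``$k$
  agents'' or ``all but $k$ agents'' of each role. With one role and
  two actions the answers are exactly the ultimately periodic
  sets. Each further action gives strictly more sets, and together
  these are exactly the first-order spectra. Satisfiability with an
  unspecified number of agents is undecidable already for one role
  with three actions, and for two roles with two actions each. It is
  decidable whether the smallest one-role models of a formula grow at
  most linearly with the number of agents, and undecidable whether
  they grow at most quadratically.
\end{abstract}

\section{Introduction}

Satisfiability in \acro{atl} \cite{AHK} hardly depends on the number of
agents. One agent beyond those named in the formula is always enough,
and the problem is $\mathsf{EXPTIME}$-complete whether or not the
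agents are fixed in advance \cite{WLWW}. The size of a model does
depend on that number, usually exponentially. Pedersen, Dyrkolbotn,
Ka\'zmierczak and Parmann \cite{PDKP} removed this dependence by
grouping agents into \emph{roles} and letting transitions depend only
on how many agents of each role choose each action. Their polynomial
bounds hold when the numbers of roles and actions stay fixed as the
population grows.

We ask which specifications can be met under this assumption. Call the
set of populations for which a formula has a model, with given numbers
of roles and actions, its \emph{spectrum}. To read one formula in
populations of all sizes, we write coalitions as ``$k$ agents'' or
``all but $k$ agents'' of each role, and we assume that agents keep
their roles. We prove the following.
\begin{itemize}
\item If every role is allowed at least two actions, the spectra are
  exactly the sets of populations whose space of vote profiles can be
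  tiled by a given finite tile set (Theorem~\ref{thm:main}).
\item Among these cases, non-emptiness of the spectrum is decidable
  for one role with two actions and in no other
  (Theorem~\ref{thm:dec}).
\item With one role, every additional action gives new spectra, and
  the spectra for all numbers of actions together are those of
  first-order logic (Theorem~\ref{thm:hier}).
\item The smallest one-role models of a fixed formula have polynomial
  size, but the degree can vary with the population and its eventual
  maximum cannot be computed (Theorem~\ref{thm:size}). For one formula the size is
  $\Theta(n^2)$ when the number $n$ of agents is prime, and
  $\Theta(n^3)$ otherwise.
\end{itemize}

Section~\ref{sec:spec} characterizes spectra, Section~\ref{sec:sat}
draws the consequences for satisfiability and size, and
Section~\ref{sec:concl} compares the results with earlier work.

\section{Role-based spectra for ATL}
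\label{sec:spec}

This section defines spectra, gives an example, and proves their
characterization by tilings. We write $[n]=\{1,\dots,n\}$ and
$\Nat=\{0,1,\dots\}$. Vectors are compared coordinatewise, $e_i$ is the
$i$-th unit vector, and $\supp(x)=\{i\mid x_i>0\}$.

\begin{definition}[\cite{PDKP}, with state-independent roles]
  Let $R$ be a finite non-empty set of roles. A \emph{population} is a
  vector $n=(n_r)_{r\in R}$ of positive integers. Given disjoint finite
  non-empty sets of actions $I_r$ with union $I$, and $m\in\Nat^R$, put
  \[
  P(m)=\Big\{x\in\Nat^I \;\Big|\; \sum_{i\in I_r}x_i=m_r
  \text{ for all } r\in R\Big\}.
  \]
  The elements of $P(n)$ are the \emph{profiles}. An \acro{rcgs} with
  population $n$ has a set $Q$ of states, each labelled with a set of
  propositional letters. Each state $q$ has its own action sets $I_r$
  and a transition function $\delta(q,\cdot):P(n)\to Q$.
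\end{definition}

In \cite{PDKP} the role of an agent may vary with the state. For one
role this makes no difference.

A \emph{coalition term} assigns to each role $r$ an expression $k$ or
$\overline{k}$, with $k\in\Nat$. The first denotes the first
$\min(k,n_r)$ agents of the role, and the second denotes its remaining
agents. We write $r{:}k$ for $k$ agents of role $r$ and nobody else,
$\overline{r{:}k}$ for the complementary coalition, and $\emptyset$ and
$\all$ for the empty and the grand coalition. If there is one role we
omit ``$r{:}$''. \emph{Formulas} are built from letters by Boolean
connectives and by $\can C\nxt\phi$, $\can C\Box\phi$ and $\can
C\phi\,\mathcal U\psi$, where $C$ is a term. In each population a
formula is thus an ordinary \acro{atl} formula.

A coalition with $m_r$ members in each role $r$ \emph{can enforce}
$Z\subseteq Q$ at $q$ if there is a \emph{vote} $u\in P(m)$ such that
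$\delta(q,x)\in Z$ for all profiles $x\ge u$. This interprets $\can
C\nxt$. The operators $\Box$ and $\mathcal U$ are given by the usual
greatest and least fixed points \cite{AHK,PDKP}. A \emph{model} of
$\phi$ is a structure in which $\phi$ holds at some state.

\begin{definition}
  A \emph{signature} is a vector $\alpha=(a_r)_{r\in R}$ with all
  $a_r\ge2$. The \emph{spectrum} $\Spec_\alpha(\phi)$ is the set of
  populations for which $\phi$ has a model in which each role $r$ has
  at most $a_r$ actions at every state. For one role with $a$ actions,
  $\cS_a$ denotes the class of all spectra.
\end{definition}

Duplicating an action does not change what can be enforced. So when a
signature is given, we may assume that all states use the same sets
$I_r$, with $|I_r|=a_r$.

\begin{example}[Sensor networks]
  \label{ex:odd}
  Take the one-tier network of \cite{PDKP}, in which each of $n$
  sensors signals or stays silent. We want an indicator $p$ that cannot
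  be determined without the last sensor. We also want warnings $l$ and
  $h$ that any one sensor can prevent, and that can occur with $\neg p$
  and with $p$ respectively:
  \[
  \neg\can{\overline1}\nxt p\wedge\neg\can{\overline1}\nxt\neg p
  \wedge\can1\nxt\neg l\wedge\can1\nxt\neg h
  \wedge\can\all\nxt(l\wedge\neg p)\wedge\can\all\nxt(h\wedge p).
  \]
  The first two conjuncts make $p$ alternate as the number of signals
  runs from $0$ to $n$. The next two confine each warning to one end of
  this range. The last two make $p$ differ at the two ends, so $n$ is
  odd. For odd $n$ we get a model by letting $p$, $l$ and $h$ mean that
  the number of signals is odd, zero and $n$. The spectrum for two
  actions is therefore the set of odd numbers.

  With a second way of staying silent there is a model for every $n$:
  let $h$ mean that there is exactly one signal and nobody uses the new
  action.
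\end{example}

Four lemmas lead to Theorem~\ref{thm:main}. The first bounds the number
of states without adding actions.

\begin{lemma}
  \label{lem:states}
  If $\phi$ has a model $S$, then it has a model with the same
  population and at most $N=|\phi|\,2^{|\phi|}$ states, each of which
  has the action sets of some state of $S$.
\end{lemma}

\begin{proof}
  The \emph{type} $t(q)$ of a state is the set of subformulas of $\phi$
  true at $q$. Let $\theta_0,\dots,\theta_{m-1}$ be the subformulas with
  main operator $\mathcal U$ or $\Box$. Let $W_j$ be the truth set of
  $\theta_j$ in the first case, and its complement in the second. Then
  $W_j$ is the least fixed point of an operator
  \[
  Z\mapsto Y_j\cup(X_j\cap M_j(Z)),
  \]
  where $X_j$ and $Y_j$ are determined by the immediate subformulas of
  $\theta_j$, and $M_j$ is the enforcement operator of a coalition or
  its dual. Whether $q\in M_j(Z)$ depends only, and monotonically, on
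  the set of profiles that lead from $q$ into $Z$. Let $\rho_j(q)$ be
  the stage at which $q$ enters the fixed point, and $\infty$ if
  $q\notin W_j$. Stages are finite because $S$ is finitely
  branching. If there is no $\theta_j$, put $m=1$ and $\rho_0=0$.

  The new states are the pairs $(t,j)$, where $t$ is a type realized in
  $S$ and $j\in\Int_m$. Choose a state $h(t,j)$ of type $t$ with least
  $\rho_j$, and give $(t,j)$ its letters and actions. For a profile $x$
  and $q'=\delta(h(t,j),x)$, put
  \[
  \delta'((t,j),x)=
  \begin{cases}
    (t(q'),j)&\text{if }\rho_j(q')<\rho_j(h(t,j)),\\
    (t(q'),j+1)&\text{otherwise.}
  \end{cases}
  \]
  We show by induction that $s$ and $h(s)$ satisfy the same subformulas
  of $\phi$. Letters and Boolean connectives are immediate. The states
  $h(\delta'(s,x))$ and $\delta(h(s),x)$ have the same type. Hence, if
  $Z$ is a union of types, a coalition can enforce $h^{-1}(Z)$ at $s$
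  iff it can enforce $Z$ at $h(s)$. This settles $\nxt$.

  For $\theta_j$, let $W'_j$ be the corresponding least fixed point in
  the new structure. By the last observation $h^{-1}(W_j)$ is a fixed
  point, so it contains $W'_j$. Conversely, let $s=(t,i)\in
  h^{-1}(W_j)$. We prove $s\in W_j'$ by lexicographic induction on
  \[
  \big((j-i)\bmod m,\ \rho_i(h(s))\big).
  \]
  This is clear if $h(s)\in Y_j$. Otherwise $h(s)\in X_j\cap M_j(Z)$
  for $Z=\{q\mid\rho_j(q)<\rho_j(h(s))\}$. Let $x$ lead from $h(s)$
  into $Z$, and put $s'=\delta'(s,x)$. Then $h(s')\in W_j$. In the first
  case of the definition of $\delta'$, the index stays $i$ and
  $\rho_i(h(s'))\le\rho_i(\delta(h(s),x))<\rho_i(h(s))$. In the second
  case $i\ne j$, so the first component decreases. Thus every such $x$
  leads from $s$ into $W'_j$, and $s\in W'_j$.
\end{proof}

We now treat $P(n)$ as a space to be tiled. An \emph{$r$-cell} is a set
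$\{u+e_i\mid i\in I_r\}$, where $u$ is a vote of $\overline{r{:}1}$. Two
profiles are \emph{adjacent} if they share a cell. The distance between
$x$ and $y$ in the resulting graph is $\frac12\sum_i|x_i-y_i|$.

\begin{definition}
  Fix a signature. A \emph{tiling system} consists of a finite set
  $\Gamma$ of tiles, a set $\supp(\gamma)\subseteq I$ for each tile,
  and a set $L_r\subseteq\Gamma^{I_r}$ for each role. A \emph{tiling} is
  a map $c:P(n)\to\Gamma$ such that $\supp(c(x))=\supp(x)$ for all $x$,
  and $(c(u+e_i))_{i\in I_r}\in L_r$ for every role $r$ and every
  $r$-cell.

  A \emph{local condition} on colourings of $P(n)$ by a finite set is a
  requirement imposed at every $x$. For some fixed $K\ge1$ it depends
  only on the numbers $\min(x_i,K)$ and on the \emph{view} at $x$, which
  maps $v$ to the colour of $x+v$ for the profiles $x+v$ within distance
  $K$.

  The \emph{spectrum} of a tiling system or a local condition is the set
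  of populations for which it has a solution.
\end{definition}

Every tiling system is a local condition, and the converse holds up to
recoding.

\begin{lemma}
  \label{lem:local}
  From a local condition one can compute a tiling system with the same
  spectrum.
\end{lemma}

\begin{proof}
  A tile consists of $t\in\{0,\dots,K\}^I$ and a view, which together
  satisfy the condition. The domain of the view is the one determined by
  $t$, and the support of the tile is $\supp(t)$. In an $r$-cell we
  require that the views agree where they overlap, and that
  $t_i(u+e_i)=\min(t_i(u+e_j)+1,K)$ for distinct $i,j\in I_r$.

  A solution of the condition gives a tiling. Conversely, in a tiling
  $t_i(x)=\min(x_i,K)$ by induction on $x_i$. Colour each profile with
  the centre of its view. If $y$ is within distance $K$ of $x$, then all
  views along a shortest path from $x$ to $y$ have the same entry for
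  $y$. So all views are correct, and the colouring is a solution.
\end{proof}

Three devices are available when we design local conditions. Each adds
finitely many components to the colours.
\begin{itemize}
\item \emph{Recursion.} We may define a mark at $x$ from nearby data and
  from the marks at nearby points that precede $x$ in a fixed order.
  Such a definition has exactly one solution.
\item \emph{Broadcast.} We may make a value constant on a connected set
  by requiring equality at adjacent points.
\item \emph{Search.} For $F\subseteq R$, an \emph{$F$-fibre} is a maximal
  set of profiles that agree on all roles outside $F$. Given a marked
  set $B$, we may mark the $F$-fibres that meet $B$. To do so, fix a
  default action $o_r$ in each role. Let $V(x)$ hold iff $x\in B$, or $V$
  holds at some profile $x-e_{o_r}+e_i$ with $r\in F$ and $i\in
  I_r\setminus\{o_r\}$. This is a recursion on $\sum_r x_{o_r}$. Each
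  fibre has one point at which the roles in $F$ use only their
  defaults. There $V$ says whether the fibre meets $B$, and we broadcast
  this value over the fibre. With $F=R$ this tests whether $B$ is empty.
\end{itemize}

\begin{lemma}
  \label{lem:totiles}
  From a formula $\phi$ and a signature $\alpha$ one can compute a local
  condition with spectrum $\Spec_\alpha(\phi)$.
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:states} it suffices to consider the state set
  $[N]$. The colour of $x$ contains the map
  $\delta(\cdot,x):[N]\to[N]$. We also broadcast a labelling of the
  states and a table of bits $b(C,q,Z)$, monotone in $Z$, where $C$ is a
  term of $\phi$, $q\in[N]$ and $Z\subseteq[N]$. We require that $\phi$
  evaluates to true at some state when ``$C$ can enforce $Z$ at $q$'' is
  read from the table. It remains to check each bit of the table.

  Let $F$ be the set of roles to which $C$ assigns an expression $k$, and
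  let $G$ be the set of those to which it assigns some $\overline
  k$. Split vectors accordingly, as in $x=(x_F,x_G)$. The part $u_F$ of a
  vote of $C$ ranges over a list of bounded length. This list is locally
  known, because the numbers $\min(k,n_r)$ are. For each $u_F$ we mark
  \begin{align*}
    B_1&=\{x\mid x_F\ge u_F\text{ and }\delta(q,x)\notin Z\},\\
    B_2&=\{x\mid y_G=x_G\text{ for some }y\in B_1\},\\
    B_3&=\{x\mid C\text{ has a vote }(u_F,u_G)\text{ with }u_G\le x_G\\
    &\hspace{4em}\text{such that no }y\in B_2\text{ has }y_F=x_F
    \text{ and }y_G\ge u_G\}.
  \end{align*}
  The definition of $B_1$ is local, and $B_2$ is obtained by search. The
  definition of $B_3$ is local because boundedly many agents with roles
  in $G$ lie outside $C$. Finally, $C$ can enforce $Z$ at $q$ iff
  $B_3\ne\emptyset$ for some $u_F$. We test this by search and compare the
  result with $b(C,q,Z)$.
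\end{proof}

The converse is less expected. A formula cannot name an action, and it
sees only the unordered set of outcomes that a vote leaves open. The
bound on the number of actions lets us recover the coordinates of
$P(n)$ from this information.

\begin{lemma}
  \label{lem:toformula}
  From a tiling system $T$ of signature $\alpha$ one can compute a
  formula $\phi_T$ such that $\Spec_\alpha(\phi_T)$ is the spectrum of
  $T$. Moreover, $\phi_T$ is false at every state where some role $r$ has
  fewer than $a_r$ actions.
\end{lemma}

\begin{proof}
  A \emph{label} is a pair $(\gamma,\rho)\in\Gamma\times\Int_3^I$, and its
  support is that of $\gamma$. We use one letter per label, and identify
  a property of labels with the disjunction of the corresponding
  letters. A set of labels is \emph{$r$-good} if it has the form
  \[
  \{(\gamma_i,\,(w+e_i)\bmod 3)\mid i\in I_r\},
  \]
  where $w\in\Nat^I$, $(\gamma_i)_{i\in I_r}\in L_r$ and
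  $\supp(\gamma_i)=\supp(w+e_i)$. We call $w$ its base. An $r$-good set
  has exactly $a_r$ elements. Let $\phi_T$ be the conjunction of the
  following formulas, over all roles $r$ and all $i\in I_r$:
  \begin{align}
    &\can\emptyset\nxt(\text{exactly one label holds}),\label{f0}\\
    &\neg\can{\overline{r{:}1}}\nxt Y\quad
    \text{for each set $Y$ of labels with no $r$-good subset},\label{f1}\\
    &\can{r{:}1}\nxt(i\in\supp),\label{f2}\\
    &\can\all\nxt(\supp\cap I_r=\{i\}),\label{f3}\\
    &\can\all\nxt(I_r\subseteq\supp)\to
    \bigwedge_{b\in\Int_3}\neg\can{\overline{r{:}2}}\nxt(\rho_i\ne b)
    \quad\text{if }a_r=2.\label{f4}
  \end{align}

  Given a tiling $c$, let the profile $x$ lead from an initial state to a
  looping state with label $(c(x),x\bmod3)$. Then
  (\ref{f0})--(\ref{f3}) hold; for (\ref{f2}) the agent chooses $i$. The
  premise of (\ref{f4}) implies $n_r\ge2$, and two free agents can give
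  $x_i$ three consecutive values. So $\phi_T$ holds.

  Conversely, suppose that $\phi_T$ holds at $q$. By (\ref{f0}), each
  profile $x$ has a label $(c(x),\rho(x))$, namely that of
  $\delta(q,x)$. The coalition $\overline{r{:}1}$ can enforce the set of
  labels on any $r$-cell, so by (\ref{f1}) this set has an $r$-good
  subset. Thus role $r$ has at least $a_r$ actions at $q$, which is the
  last claim of the lemma. In a model of signature $\alpha$ it has
  exactly $a_r$, and therefore
  \begin{equation}
    \text{every $r$-cell is labelled bijectively by an $r$-good set.}
    \tag{$*$}
  \end{equation}

  \emph{Supports.} Fix $i\in I_r$, and let $Z_i$ be the set of profiles
  whose label does not have $i$ in its support. By (\ref{f2}) there is an
  action $\sigma(i)\in I_r$ such that $Z_i\subseteq H$, where $H=\{x\mid
  x_{\sigma(i)}=0\}$. By (\ref{f3}) for another action of the role, $Z_i$
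  is non-empty.

  We claim that if a cell $D$ meets $Z_i$, then $D\cap H\subseteq
  Z_i$. Indeed, the base $w$ of its good set has $w_i=0$. If $D$ is a cell
  of another role, this gives $D\subseteq Z_i$. If $D$ is an $r$-cell, then
  by $(*)$ exactly $a_r-1$ of its points lie in $Z_i$, while at most
  $a_r-1$ lie in $H$. This proves the claim. Since $H$ is connected,
  $Z_i=H$.

  By (\ref{f3}) the sets $Z_i$, $i\in I_r$, are distinct. So $\sigma$ is a
  permutation of each $I_r$, and we rename the actions at $q$ to make it
  the identity. Now $\supp(c(x))=\supp(x)$ for all $x$.

  \emph{Residues.} We show $\rho_i(x)=x_i\bmod 3$ by induction on $x_i$. If
  $x_i=0$, this holds because the label of $x$ belongs to a good set and
  omits $i$ from its support. Let $x_i=t+1$, and consider the $r$-cell
  given by $u=x-e_i$. Let $w$ be the base of its good set. The $a_r-1$
  points of the cell other than $x$ have $\rho_i\equiv t$.
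  \begin{itemize}
  \item If $t=0$, their supports omit $i$. So $w_i=0$ and $\rho_i(x)=1$.
  \item If $a_r\ge3$, the only value of $\rho_i$ that is repeated in the
    good set is $w_i\bmod3$. So $w_i\equiv t$ and $\rho_i(x)\equiv t+1$.
  \item If $a_r=2$ and $t\ge1$, then $n_r\ge2$ and the premise of
    (\ref{f4}) holds. The vote $x-2e_i$ has three extensions, and by
    (\ref{f4}) they show all three values of $\rho_i$. Those other than $x$
    show $t-1$ and $t$, so $x$ shows $t+1$.
  \end{itemize}

  \emph{Tiles.} Let the $r$-cell given by $u$ carry a good set with base
  $w$ and tiles $\gamma_i$. For $j\notin I_r$ we have $u_j\equiv w_j$. For
  $j\in I_r$ we have $\{u_j,u_j+1\}=\{w_j,w_j+1\}$ in $\Int_3$, so again
  $u_j\equiv w_j$. Hence $c(u+e_i)=\gamma_i$ for all $i\in I_r$, and $c$ is
  a tiling.
\end{proof}

\begin{theorem}
  \label{thm:main}
  For every signature, formulas, tiling systems and local conditions
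  have the same spectra, and the translations between them are
  computable. Every spectrum is defined by a Boolean combination of
  formulas $\can C\nxt\psi$ with $\psi$ propositional. If all $a_r\ge3$,
  the terms $\emptyset$, $\all$, $r{:}1$ and $\overline{r{:}1}$ suffice.
\end{theorem}

\begin{proof}
  Combine Lemmas~\ref{lem:totiles}, \ref{lem:local}
  and~\ref{lem:toformula}, and inspect (\ref{f0})--(\ref{f4}).
\end{proof}

\section{Satisfiability and the size of models}
\label{sec:sat}

We first locate the boundary of decidability, then measure what each
additional action contributes, and finally turn to smallest models. The
boundary falls between two examples of \cite{PDKP}: the one-tier sensor
network has signature $(2)$, and the network with two types of sensors
has signature $(2,2)$.

\begin{theorem}
  \label{thm:dec}
  The class $\cS_2$ consists exactly of the ultimately periodic sets of
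  positive integers, and a unary finite automaton for $\Spec_{(2)}(\phi)$
  can be computed from $\phi$. For every signature $\alpha\ne(2)$, it is
  $\Sigma^0_1$-complete to decide whether $\Spec_\alpha(\phi)$ is
  non-empty, and $\Pi^0_1$-complete to decide whether it contains all
  populations.
\end{theorem}

\begin{proof}
  For signature $(2)$ the space $P(n)$ is a path with $n$ edges. A tiling
  is a walk of length $n$ in a fixed finite directed graph, from a tile of
  support $\{1\}$ through tiles of support $\{1,2\}$ to a tile of support
  $\{2\}$. This gives the automaton. Conversely, the run of a
  deterministic unary automaton is a recursion along the path.

  Let $\alpha\ne(2)$. Membership of a given population in the spectrum is
  decidable by Lemma~\ref{lem:states}, which gives both upper bounds. For
  hardness, note that there are at least two non-default actions $i$ and
  $j$. Consider the profiles in which no other non-default action is used.
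  They are given by pairs $(t,y)=(x_i,x_j)$ ranging over a triangle or a
  rectangle $D\subseteq\Nat^2$, which contains any given finite set once
  all $n_r$ are large.

  Take a deterministic Turing machine with a blank one-way tape, and let
  $(t,y)$ record tape square $y$ at time $t$, together with the control
  state if the head is there. The entry at $(t+1,y)$ is computed from those
  at $(t,y-1)$, $(t,y)$ and $(t,y+1)$, omitting the first if $y=0$. It is
  ``undefined'' if one of these is undefined or lies outside $D$. This is a
  recursion. If the machine halts, the halting state appears for all large
  populations. Otherwise it never appears. By search we can require that it
  appears, or that it does not. Theorem~\ref{thm:main} turns these two
  conditions into formulas.
\end{proof}

\subsection{Adding actions}

From now on there is one role. It is convenient to replace $P(n)$ by a
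cube. A local condition on colourings of $[n]^d$ may inspect the positions
within a fixed distance of a point, and can tell which of them lie outside
the cube. Let $\cC_d$ be the class of spectra of these conditions.

\begin{lemma}
  \label{lem:cube}
  For all $d\ge1$ we have $\cS_{d+1}=\cC_d$. From a condition for
  $L\in\cC_d$ one can compute a condition for $\{n\mid 2n\in L\}$ in the
  same dimension.
\end{lemma}

\begin{proof}
  Locality is preserved when one point stores the colours of a block of
  bounded size. For the second claim, let $z\in[n]^d$ store the block
  $2z-\{0,1\}^d$ of $[2n]^d$.

  For the first claim, drop the last coordinate to identify $P(n)$ with
  $D=\{x\in\Nat^d\mid\sum_i x_i\le n\}$. Inside $\{0,\dots,n\}^d$ the set
  $D$ is defined by recursion: $x\in D$ iff $x$ lies on the first axis or
  $x-e_j+e_1\in D$ for some $j\ge2$. Once $D$ is marked, a local condition
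  on $P(n)$ is a local condition on $\{0,\dots,n\}^d$. Storing $x$ at
  $(\max(x_i,1))_i$ turns it into one on $[n]^d$.

  Conversely, write $n=dm+b$ with $0\le b<d$. In $D$, mark the diagonal
  points $(j,\dots,j)$ by recursion. The last one is $(m,\dots,m)$. Its
  dropped coordinate is $b$, which we broadcast. The cube
  $E=\{0,\dots,m\}^d$ is also defined by recursion: $x\in E$ iff $x$ is
  diagonal or $x+e_i\in E$ for some $i$. Let $z\in E$ store the block
  $(dz+[d]^d)\cap[n]^d$. The shape of this block is determined by $b$ and
  by which $z_i$ equal $m$, so it is locally known. Thus a condition on
  $[n]^d$ becomes one on $P(n)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

To separate $\cC_{d+1}$ from $\cC_d$, one condition in dimension $d+1$ must
simulate conditions in dimension $d$ with arbitrarily many colours. It
cannot store a whole colouring in one layer, so we check the colouring in
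rounds that reuse the same memory.

A \emph{program} acts on seven one-bit registers at each point of $[n]^d$,
all initially zero. It is a finite sequence of instructions, each executed
at all points at once. An instruction does one of four things.
\begin{itemize}
\item It guesses the value of a register, independently at each point.
\item It assigns to a register a Boolean function of two registers.
\item It shifts a register one step along an axis, in either direction,
  with zeros entering at the boundary.
\item It asserts that a register is zero everywhere.
\end{itemize}
The program \emph{accepts} $n$ if some choice of guesses satisfies all
assertions. For fixed $d$ there are finitely many instructions.

\begin{lemma}
  \label{lem:prog}
  From a condition for $L\in\cC_d$ one can compute a number $s\ge1$ and a
  program that accepts a multiple $n$ of $s$ iff $n\in L$.
\end{lemma}

\begin{proof}
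  Take views as colours, as in Lemma~\ref{lem:local}, with a special entry
  for positions outside the cube. We may then assume that the colours form
  a set $[s]$, and that each constraint concerns a single point, a single
  point on a given face, or two points adjacent in a given direction.

  A \emph{pattern} is a finite conjunction of statements ``register $X$ has
  value $b$ at $z+v$'', where registers read as zero outside the cube. Two
  scratch registers suffice to check that a pattern in the other five
  occurs at no point $z$. For each statement we copy $X$ to the first,
  shift it, negate it if $b=0$, and accumulate the conjunction in the
  second. Then we assert that the second is zero. Repeating this, a program
  can check any local condition on five registers, whatever its radius.

  Call them $E,M,X,Y,F$. Set $E$ to $1$, so that patterns can detect the
  boundary. Guess $M$, and check that it marks exactly the points with
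  $z_1\equiv1\pmod s$. As $s$ divides $n$, the cube is partitioned into
  \emph{segments} $z,z+e_1,\dots,z+(s-1)e_1$ with $z$ marked. A register
  \emph{stores} $\gamma\in[s]$ in a segment if its only $1$ there is at the
  $\gamma$-th point. For $t=0,\dots,s-1$ in turn, the program does the
  following.
  \begin{enumerate}
  \item Guess $Y$, and check that it stores a colour in each segment. In
    the segment starting at $z$, this is taken as the colour of $z+te_1$.
  \item Check the constraints on these colours that do not involve
    direction $1$. Neighbours in another direction have the same $t$ and
    lie in neighbouring segments, so this is local.
  \item If $t=0$, set $F:=Y$. Otherwise check in each segment that the
    colours stored by $X$ and $Y$ may be adjacent in direction $1$.
  \item Set $X:=Y$.
  \end{enumerate}
  Now $F$ and $X$ store the colours of the first and last point of each
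  segment. The program ends by checking the constraints between consecutive
  segments and on the faces $z_1=1$ and $z_1=n$. Every point has received
  exactly one colour and every constraint has been checked, so the program
  accepts iff the condition has a solution.
\end{proof}

A \emph{first-order spectrum} is the set of sizes of the finite models of a
first-order sentence with equality. By Jones and Selman \cite{JS}, these are
exactly the sets of positive integers that a nondeterministic Turing machine
recognizes in time polynomial in the number itself.

\begin{theorem}
  \label{thm:hier}
  For one role we have
  $\cS_2\subsetneq\cS_3\subsetneq\cS_4\subsetneq\cdots$, and the union of
  these classes is the class of first-order spectra.
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:cube} we may work with the classes $\cC_d$.

  \emph{The union.} A colouring of $[n]^d$ can be guessed and checked in
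  time polynomial in $n$, so every set in $\cC_d$ is a first-order
  spectrum. Conversely, take a sentence, without loss of generality
  relational. Using new variables and equality, we may assume that every
  atom with a $k$-ary relation symbol $U$ is $U(y_1,\dots,y_k)$. Let $d$ be
  the total number of variables, so that the points of $[n]^d$ are the
  assignments. The colour of a point has one bit for each subformula. The
  bit of $U(y_1,\dots,y_k)$ must be constant along the axes of the other
  variables. For $i\ne j$, the bit of $z_i=z_j$ is determined directly if
  $z_i$ or $z_j$ is $1$, and is copied from $z-e_i-e_j$ otherwise. Boolean
  connectives are checked pointwise. An existential quantifier is evaluated
  by a running disjunction along its axis, followed by a broadcast. Finally
  we require the bit of the sentence to be true.

  \emph{Strictness.} Using one face of the cube gives
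  $\cC_d\subseteq\cC_{d+1}$. For the separation we use delayed
  diagonalization in the manner of \v{Z}\'ak \cite{Zak}.

  Consider a deterministic machine $\mathcal M$ that runs forever from a
  blank one-way tape. One track of the tape holds instructions and blanks,
  and is read as a program. The control state includes a \emph{mode}, which
  is \textsf{yes}, \textsf{no} or \textsf{run}. Number the tape squares and
  the configurations from $1$. Let $L$ be the set of all $n$ such that, in
  configuration $n$, either the mode is \textsf{yes}, or it is \textsf{run}
  and the program on the tape accepts $n$.

  Whatever $\mathcal M$ is, $L\in\cC_{d+1}$. Write the points of
  $[n]^{d+1}$ as $(z,y)$ with $z\in[n]^d$. Where $z_2=\dots=z_d=1$, record
  square $y$ of configuration $z_1$. Up to configuration $n$ the head stays
  within the first $n$ squares, and only the first $n-1$ can have been
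  written on. Broadcast the mode of configuration $n$ to the whole cube,
  and the instruction in its square $y$ to layer $y$. Forbid mode
  \textsf{no}. In mode \textsf{run}, require that layer $1$ holds zero
  registers, and that for $y<n$ the registers in layer $y+1$ arise from
  those in layer $y$ by successfully executing the instruction of that
  layer. A blank does nothing. These requirements are local and define $L$.

  Enumerate the local conditions in dimension $d$, and let $L_0,L_1,\dots$
  be their spectra. We let $\mathcal M$ work in stages. Stage $e$ is as
  follows.
  \begin{enumerate}
  \item By Lemmas~\ref{lem:cube} and~\ref{lem:prog}, compute $s$ and a
    program for $\{n\mid 2n\in L_e\}$. Replace the contents of the program
    track by it.
  \item Switch to mode \textsf{run}, say in configuration $\tau$. Compute
    $\tau$, put $n_0=s\tau$, and decide by exhaustive search whether
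    $n_0\in L_e$.
  \item Switch to mode \textsf{no} if $n_0\in L_e$ and to mode \textsf{yes}
    otherwise, say in configuration $\tau'$. Compute $\tau'$, and wait for
    at least $n_0+2\tau'$ steps.
  \end{enumerate}
  To compute $\tau$ and $\tau'$, the machine obtains its own description by
  the recursion theorem and replays its run up to the switch, which has
  already taken place.

  Put $n_i=2^in_0$, and let $k$ be least with $n_k\ge\tau'$. For $i<k$ the
  number $n_i$ is a multiple of $s$ with $\tau\le n_i<\tau'$, so $n_i\in L$
  iff $n_{i+1}\in L_e$. Since $n_k\le\max(n_0,2\tau')$, configuration $n_k$
  belongs to step~3, so $n_k\in L$ iff $n_0\notin L_e$. If $L=L_e$, these
  equivalences give $n_0\in L$ iff $n_0\notin L$. Hence $L\notin\cC_d$.
\end{proof}

\subsection{Smallest models}

Without a bound on the actions, none of this complexity appears.

\begin{proposition}
  \label{prop:free}
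  Let $\phi$ be a one-role formula, and let $N$ be as in
  Lemma~\ref{lem:states}. If $\phi$ has a one-role model with $n$ agents,
  it has one with $n$ agents and at most $N2^N$ actions at each state. The
  set of all such $n$ is finite or cofinite.
\end{proposition}

\begin{proof}
  By Lemma~\ref{lem:states}, adding isolated states if necessary, we may
  take $Q=\Int_N$. Fix a state, and let $O$ be its set of successors. For
  $B\subseteq Q$, let $v(B)$ be the least number of agents that can enforce
  $Q\setminus B$, and $n+1$ if no coalition can. Then
  $v:2^Q\to\{0,\dots,n+1\}$ is monotone, and it is subadditive because
  disjoint coalitions can combine their votes. Also $v(Q\setminus O)=0$, and
  $v(B)=n+1$ iff $O\subseteq B$. Call any function with these properties,
  for some non-empty $O$, a \emph{cost function for $n$}.

  Every cost function is realized by a transition function whose actions
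  are the pairs $(B,j)\in2^Q\times\Int_N$. Say that $B$ is \emph{vetoed} if
  at least $v(B)$ agents name it, and let $U$ be the union of the vetoed
  sets. Then $Q\setminus O\subseteq U$. Subadditivity gives $v(U)\le n$, so
  $U\ne Q$. The next state is the sum of the numbers $j$ chosen by the
  agents if this lies outside $U$, and the least state outside $U$
  otherwise. This depends only on the profile.

  A coalition of $k\ge v(B)$ agents avoids $B$ by naming it. Suppose
  $k<v(B)$. If $k<n$, the other agents can name $\emptyset$. Then $v(U)\le
  k$, so $B\not\subseteq U$, and one of them can steer the sum into
  $B\setminus U$. If $k=n$, then $O\subseteq B$ and every outcome lies in
  $B$. So $v$ is realized. Doing this at every state proves the first claim.

  Now let $K\ge1$ bound the numbers in the terms of $\phi$, and suppose
  $n\ge K+2^{2^N}K$. Since $v$ takes at most $2^N$ values, there is
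  $\tau=2^jK$ with $0\le j\le2^N$ such that $v$ takes no value in
  $(\tau,2\tau]$. Obtain $v'$ from $v$ by adding $1$ to all values above
  $\tau$. If $v(B\cup B')>\tau$, then $v(B\cup B')>2\tau$, so $v(B)>\tau$
  or $v(B')>\tau$. Hence $v'$ is subadditive, and it is a cost function for
  $n+1$. As $K\le\tau\le n-K$, for all $k\le K$ we have
  \[
  v(B)\le k\iff v'(B)\le k,\qquad v(B)\le n-k\iff v'(B)\le n+1-k.
  \]
  Realizing $v'$ at every state therefore gives a model of $\phi$ with $n+1$
  agents.
\end{proof}

Following \cite{PDKP}, the \emph{size} of a structure is its number of
profiles, summed over all states. Let $\size_\phi(n)$ be the least size of a
one-role model of $\phi$ with $n$ agents. Let $a_\phi(n)$ be the least $a$
for which there is such a model with at most $a$ actions at each state.

\begin{theorem}
  \label{thm:size}
  Let $\phi$ range over the formulas that have a one-role model for every
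  $n\ge1$.
  \begin{enumerate}
  \item The function $a_\phi$ is bounded, and
    $\size_\phi(n)=\Theta(n^{a_\phi(n)-1})$ with constants that depend only
    on $\phi$.
  \item For every $a\ge2$ and $L\in\cS_a$ there is a $\phi$ such that
    $\size_\phi(n)$ is $\Theta(n^{a-1})$ for $n\in L$ and $\Theta(n^a)$ for
    $n\notin L$.
  \item It is decidable whether $\size_\phi(n)=O(n)$, and undecidable
    whether $\size_\phi(n)=O(n^2)$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (1) Proposition~\ref{prop:free} bounds $a_\phi$. Put $a=a_\phi(n)$. Every
  model has a state with at least $a$ actions, and by
  Lemma~\ref{lem:states} some model has at most $N$ states with at most $a$
  actions each. Hence
  \[
  \binom{n+a-1}{a-1}\le\size_\phi(n)\le N\binom{n+a-1}{a-1}.
  \]

  (2) Let $T$ be a tiling system of signature $(a)$ with spectrum $L$. Put
  $\phi=\phi_T\vee\psi$, where
  \[
  \psi=\bigwedge_{1\le i\le a+1}\can1\nxt p_i\ \wedge
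  \bigwedge_{1\le i<j\le a+1}\neg\can1\nxt(p_i\wedge p_j).
  \]
  The actions that enforce the letters $p_i$ must be distinct, so $\psi$
  needs $a+1$ actions. With $a+1$ actions it has a model for every $n$: let
  $p_i$ hold when $x_i>0$. By Lemma~\ref{lem:toformula}, $\phi_T$ needs at
  least $a$ actions, and $a$ suffice exactly when $n\in L$. So $a_\phi(n)$
  is $a$ on $L$ and $a+1$ elsewhere.

  (3) By (1), $\size_\phi(n)=O(n)$ iff $\Spec_{(2)}(\phi)$ is cofinite, which
  is decidable by Theorem~\ref{thm:dec}. The proof of that theorem computes
  from a Turing machine a condition of signature $(3)$ whose spectrum is
  cofinite if the machine halts and empty otherwise. The construction in (2)
  is effective, and turns this condition into a formula with
  $\size_\phi(n)=O(n^2)$ iff the machine halts.
\end{proof}

\begin{example}[Sensor networks contd.]
  The smallest networks that meet the specification in Example~\ref{ex:odd}
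  have linear size for odd $n$ and quadratic size for even $n$.

  With three actions we can go beyond periodic sets. In the square $[n]^2$,
  let column $t$ hold $t$ in binary; this is a recursion with carries. In a
  second component of the colours, run a one-tape machine for trial division
  on the contents of column $n$, with time running back towards column $1$,
  and require it to report a prime. It needs $\sqrt n\,(\log n)^{O(1)}$
  steps, which is less than $n$ with finitely many exceptions. A condition
  of large enough radius handles these directly. So the primes belong to
  $\cC_2=\cS_3$. By Theorem~\ref{thm:size}, there is a specification whose
  smallest one-role networks have size $\Theta(n^2)$ when the number of
  sensors is prime, and $\Theta(n^3)$ when it is not.
\end{example}

\section{Conclusions, related and future work}
\label{sec:concl}

The two assumptions that make structures with roles small, anonymity within
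roles and a fixed number of actions, together let a formula describe
arbitrary tilings of the profile space. Neither assumption has this effect
alone. With one role and unrestricted actions, spectra are finite or cofinite
by Proposition~\ref{prop:free}. The same holds if one-role formulas are read
over ordinary concurrent game structures, with or without a bound on the
actions. There, once $n$ exceeds the numbers in the formula, we can always
add a last agent whose choice is ignored.

The closest work on roles is \cite{PDKP} and its sequels. Pedersen and
Dyrkolbotn \cite{PD} relate anonymous structures to the homogeneous fragment
of \acro{atl}, and \cite{PDK} extends tractable model checking to norms. De
Masellis and Goranko \cite{DG} treat varying numbers of homogeneous agents,
with transitions given by Presburger formulas. Kouvaros and Lomuscio
\cite{KL} study parameterised model checking for \acro{atl}, which is
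undecidable in general. In these last three papers the system is given. In
our problem the transition function has to be found, and undecidability
arises within a single round of play. Laroussinie and Markey \cite{LM} show
that bounding the actions makes satisfiability decidable for \acro{atl} with
strategy contexts. Theorem~\ref{thm:dec} shows that with roles such a bound
can make even the next-time fragment of \acro{atl} undecidable.

Several of our tools come from elsewhere. Lemma~\ref{lem:states} schedules
eventualities in turn, as in the small model theorem for \acro{ctl}
\cite{EH}; a general bounded model theorem of this kind is in \cite{FLV}. The
veto construction in Proposition~\ref{prop:free} follows the representation
theorems for effectivity functions \cite{MP,Pauly}. Tiling systems and their
closure properties come from the theory of picture languages \cite{GRST}. The
connection between tilings of all dimensions and first-order spectra is also
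known. Jeandel and Vanier \cite{JV} prove it for the periods of shifts of
finite type, and the first half of the proof of Theorem~\ref{thm:hier}
establishes the analogue for cubes. What is new there is that strategic
formulas define these sets, by Theorem~\ref{thm:main}. The simulations
between cubes and Turing machines in \cite{JV} lose a factor of two in the
dimension, and a similar loss appears in Kopczy\'nski and Tan's separation of
first-order spectra with $k$ and $2k+2$ variables \cite{KT}.
Lemma~\ref{lem:prog} avoids this loss for cubes, and we know of no earlier
separation of the classes $\cC_d$ at every level.

We leave open the exact complexity of the decidable case in
Theorem~\ref{thm:dec}. Another question is which bounded functions occur as
$a_\phi$. Theorem~\ref{thm:size} settles this only for functions whose values
lie in $\{a,a+1\}$ for some $a\ge2$.

\end{document}
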